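# A Two-Scan Approximation Algorithm for Vertex Cover with Ratio Below Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deterministic polynomial time algorithm is given for weighted vertex cover on arbitrary $n$-vertex graphs. It reads the edges twice, in any order, uses $O(n\log n)$ words of memory, and has approximation ratio $2-c/(\log n)^{3/2}$ for an absolute constant $c>0$. A probabilistic version attains such a ratio in expectation with two scans, $n\,\mathrm{polylog}\,n$ words and nearly linear time. Arithmetic is counted at unit cost. Better ratios are known when the whole graph fits in memory. The improvement here is for algorithms with a constant number of scans and memory nearly linear in $n$.

## 1 Introduction

Pitt [17] showed that flipping a biased coin at each uncovered edge gives a vertex cover of expected weight at most twice the optimum. His algorithm W scans the edges once, in any order, and remembers only the cover. The algorithm of Bar-Yehuda and Even [4] achieves the same ratio deterministically, with one number per vertex. With the whole graph available, the ratio has been lowered to $2-\Theta(\log\log n/\log n)$ [5, 15, 8], and then to $2-\Theta(1/\sqrt{\log n})$ by Karakostas [10]. A recent preprint proves that every constant ratio below two is NP-hard [16].

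These improvements give up the small memory and sequential access of algorithm W. Algorithms that scan the edges with $n\,\mathrm{polylog}\,n$ memory are now called *semi-streaming* [7], and for them the factor two has persisted. No constant below two is possible in one scan (Assadi, Jiang and Xiang [3]), or with irrevocable decisions (Tang and Zhang [19]). The closest positive result is due to Derakhshan, Ghasemi and Rajaraman [6]. They obtain $2-2^{1-k}+\epsilon$ when the edges are divided among a constant number $k$ of computationally unbounded parties, but their protocol is not a streaming algorithm. Extra scans are known to give better matchings [13, 2]. However, the complete graph shows that even a fractional matching cannot certify a ratio below $2-2/n$. To our knowledge, no ratio $2-1/\mathrm{polylog}\,n$ was known for general graphs with any constant number of semi-streaming scans, even with unit weights and unlimited computation.

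We show that two scans give ratio $2-\Omega((\log n)^{-3/2})$ on every weighted graph. This can be done deterministically in polynomial time (Theorem 1), or probabilistically in nearly linear time (Theorem 2). Pitt's guarantee is thus improved at the price of one more scan and polylogarithmic factors in time and memory. We do not improve the ratio of [10] for unrestricted memory.

Several ingredients are borrowed. Subtracting the weight of a non-bipartite subgraph comes from [5]. Averaging vectors along edges comes from the cut-matching game [12], and its entropy analysis from [11]. A version of that game for bipartiteness appears in [18]. Our measure of bipartiteness is the quadratic form used by Trevisan [20], and our unequal budgets resemble the semi-matchings of [13]. The main new step is Lemma 3, which uses one small set of vertices to account for the edges discarded at all times during the scan.

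## 2 Definitions

Let $G=(V,E)$ be a simple graph with $n$ vertices, at least one edge, and weights $w(v)>0$. For a function $f$ on vertices, write $f(X)=\sum_{v\in X}f(v)$. We fix an optimal cover $C$, and put $\tau=w(C)$ and $L=\ln(2n)$.

The vertices and weights are given in advance. A *scan* presents each edge once, in arbitrary order. A word holds a vertex name or a number. Arithmetic, including square roots, has unit cost, as does the sampling of Gaussian and Cauchy variables in Section 5.

We repeatedly use the algorithm of [4], with positive *budgets* $b(v)$.

**Algorithm LR**

1. Give each vertex $v$ its budget $b(v)$.
2. For each edge, subtract the smaller of its endpoints' remaining budgets from both.
3. Output the set $S$ of vertices with nothing left.

The set $S$ covers every edge processed.

**Lemma 1** *If $X$ is independent and $Z$ covers every edge incident to $X$, then $b(S\cap X)\le b(Z)$.*

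To see this, add up the amounts subtracted on the edges incident to $X$. Each such edge has only one end in $X$, so the sum is at least $b(S\cap X)$. Each has an end in $Z$, so the sum is at most $b(Z)$. □

Taking $X=V\setminus C$ and $Z=C$ gives $b(S\setminus C)\le b(C)$, and hence $b(S)\le 2b(C)$.

## 3 Discarding Edges

Suppose the scan begins with a perfect matching of unit weight vertices. Algorithm LR then takes every vertex. To do better we must name a large independent set, although we can keep very few of the later edges.

One might discard an edge whenever its ends are joined by an odd path of kept edges, since every proper two-coloring of the kept edges then separates its ends. But the kept graph may be only nearly bipartite, and one badly colored edge can lie on all of these paths. We therefore average over many paths.

Each vertex $v$ has a vector $a_v\in\mathbb R^V$, initially the coordinate vector $e_v$. Put $\kappa=1/(32L)$. A *step* on an edge $(u,v)$, with *mass* $0<m\le\frac12\min(w(u),w(v))$, has two parts.

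1. Compute $s=a_u+a_v$. For both $y\in\{u,v\}$, set $a_y\leftarrow a_y-\frac{m}{w(y)}s$.
2. For both $y\in\{u,v\}$, set $a_y\leftarrow a_y+\frac{\kappa m}{w(y)}(e_y-a_y)$.

Steps preserve $\|a_y\|_1\le1$. An edge is *balanced* when $\|a_u+a_v\|_1\le1$. A step is *useful* if $\|a_u+a_v\|_1\ge\frac12$ just before it.

The vectors are not stored. We keep only the list of steps, called the *record*. For any $h\in\mathbb R^V$, replaying the record yields all the numbers $\langle a_v,h\rangle$, using $O(n)$ further words. Doing this for each coordinate vector $h$ in turn tests whether an edge is balanced.

**Lemma 2** *If all steps are useful and have both ends in a set $P$, then their total mass is at most $16L\,w(P)$.*

For the proof, give each vertex a probability distribution $p_v$ on $V\times\{+,-\}$, initially concentrated on $(v,+)$. Let $\bar p$ denote $p$ with signs reversed. In part 1, let $r=(p_u+\bar p_v)/2$ and set
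$$p_u\leftarrow\Big(1-\frac{2m}{w(u)}\Big)p_u+\frac{2m}{w(u)}r,\qquad p_v\leftarrow\Big(1-\frac{2m}{w(v)}\Big)p_v+\frac{2m}{w(v)}\bar r .$$
In part 2, move a fraction $\kappa m/w(y)$ of $p_y$ to $(y,+)$. These rules maintain $a_y(z)=p_y(z,+)-p_y(z,-)$. Thus $\|p_u-\bar p_v\|_1\ge\frac12$ before each step.

Consider $\sum_v w(v)H(p_v)$, where $H$ is entropy with natural logarithms. By concavity and Pinsker's inequality, part 1 raises this sum by at least
$$2m\big(2H(r)-H(p_u)-H(p_v)\big)=2m\big(\mathrm{KL}(p_u\|r)+\mathrm{KL}(\bar p_v\|r)\big)\ge\frac m2\|p_u-\bar p_v\|_1^2\ge\frac m8 .$$
By concavity and $H\le L$, part 2 lowers it by at most $2\kappa mL=m/16$. The sum starts at zero and never exceeds $L\,w(P)$. □

Define the *energy* of $h\in\mathbb R^V$ by
$$\mathcal E(h)=\sum_{\text{steps }(u,v,m)}m\,(h(u)+h(v))^2 .$$
For $h\in[-1,1]^V$, let $d_v=\langle a_v,h\rangle-h(v)$. Let $B_h$ be the set of vertices for which $|d_v|\ge\frac12$ after some step. One replay computes $B_h$.

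**Lemma 3** *Let $h\in[-1,1]^V$. If an edge $(u,v)$ is balanced after some step and $h(u)=h(v)\in\{-1,1\}$, then it has an end in $B_h$. Moreover,*
$$w(B_h)\le100\sqrt L\;\mathcal E(h).$$

When the edge is balanced, $|\langle a_u+a_v,h\rangle|\le1$, while $|h(u)+h(v)|=2$. So $|d_u+d_v|\ge1$, which proves the first claim.

For the second, let $\Phi=\sum_v w(v)d_v^2$, which is initially zero. Consider a step, and put $\sigma=\langle s,h\rangle$ and $\beta=h(u)+h(v)$. Before the step, $d_u+d_v=\sigma-\beta$. Part 1 changes $d_y$ to $d'_y=d_y-m\sigma/w(y)$, so it changes $\Phi$ by
$$-2m\sigma(\sigma-\beta)+m^2\sigma^2\Big(\frac1{w(u)}+\frac1{w(v)}\Big)\le-m\sigma^2+2m\sigma\beta\le-\frac{m\sigma^2}2+2m\beta^2 .$$
Part 2 multiplies $d'_y$ by $1-\kappa m/w(y)$, so it lowers $\Phi$ by at least $\kappa m(d_u'^2+d_v'^2)$. Since $\Phi$ remains nonnegative,
$$\sum_{\text{steps}}m\Big(\frac{\sigma^2}2+\kappa(d_u'^2+d_v'^2)\Big)\le2\mathcal E(h).\tag{1}$$

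Now follow the individual terms $w(y)d_y^2$. Part 2 does not raise them, and part 1 raises such a term by at most
$$2w(y)d'_y(d'_y-d_y)\le2m|\sigma||d'_y|\le\frac{2m}{\sqrt\kappa}\Big(\frac{\sigma^2}4+\kappa d_y'^2\Big).$$
By (1), all these increases together amount to at most $4\mathcal E(h)/\sqrt\kappa$. Each $v\in B_h$ accounts for at least $w(v)/4$ of them. Hence $w(B_h)\le16\mathcal E(h)/\sqrt\kappa\le100\sqrt L\,\mathcal E(h)$. □

## 4 Weighted Vertex Cover Algorithm

Consider subtracting one unit of weight from each vertex of a triangle before running a factor two algorithm. Restoring this weight costs at most three, whereas twice the optimum has fallen by at least four. The gain arises because some edge of the triangle has both ends in $C$.

We treat the record in the same way. If much of its mass lies inside $C$, subtracting it gives a gain. If little does, the record is nearly bipartite, and Lemma 3 yields a large independent set. The algorithm prepares for both cases.

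Let $c_1\ge2500$ be an absolute constant, and put
$$\lambda=100,\qquad K=64\lambda^2L,\qquad\delta=\frac{10^{-5}}{c_1K\sqrt L},\qquad\rho=4\delta K .$$
Let $t(v)$ be the total mass of the steps made so far at $v$, and let $R=\{v:t(v)\ge Kw(v)\}$.

**Algorithm D**

1. *First scan.* For each edge $(u,v)$:
   - (a) Pass it to a run of LR with budgets $w$. Let $T$ be that run's current cover.
   - (b) Pass $(u',v'')$ and $(v',u'')$ to a run of LR on two copies of $V$, with budgets $b(y')=w(y)$ and $b(y'')=\lambda w(y)$. Let $P$ be the set of $y$ whose copy $y'$ has nothing left, and $Q$ the corresponding set for $y''$.
   - (c) While $u,v\notin Q\cup R$ and the edge is not balanced, make a step on it with mass $\frac12\min(w(u),w(v))$.
2. Compute $h\in[-1,1]^V$ by Lemma 4 below. Put $U=V\setminus T$ and
$$J_\pm=\{v\in T:h(v)=\pm1\}\setminus(Q\cup R\cup B_h).$$
3. *Second scan.* Make three runs of LR simultaneously.
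   - (a) Run on all edges with budgets $w_0=w-t/(2K)$, obtaining $S_0$.
   - (b) For each sign, run on the edges between $J_\pm$ and $U$, with budgets $w$ on $J_\pm$ and $\lambda w$ on $U$. Let $S_\pm$ be the output together with $T\setminus J_\pm$.
4. Output the lightest of $T,S_0,S_+,S_-$.

**Theorem 1** *For every weighted graph and every order of its edges, algorithm D makes two scans, takes polynomial time and $O(n\log n)$ words, and outputs a vertex cover of weight at most $(2-\delta)\tau$, where $\delta=\Theta((\log n)^{-3/2})$.*

Step 2 rests on the following lemma, which we prove at the end of the section.

**Lemma 4** *After the first scan, a vector $h\in[-1,1]^V$ with the following property can be computed deterministically in polynomial time and $O(n)$ further words. If some $x\in\{-1,1\}^V$ has $\mathcal E(x)\le\rho\,w(T)$, then*
$$\mathcal E(h)\le c_1\rho\,w(T)\qquad\text{and}\qquad w(\{v\in T:|h(v)|<1\})\le w(T)/4.\tag{2}$$

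We now prove Theorem 1. The sets $P,Q,R$ only grow. After 1(b), if neither end of the edge is in $Q$, then both are in $P$. No step is made at a vertex of $R$. The first scan therefore has three properties:

- (i) Every step is useful and is made on an edge with both ends in $P$.
- (ii) $t(v)<2Kw(v)$ for every $v$. In particular, $w_0>0$.
- (iii) Every edge has an end in $Q\cup R$ or is balanced after some step.

Each step adds $w(v)/2$ to $t(v)$ at its lighter end $v$. By (ii) there are at most $4Kn$ steps, which gives the bounds on time and memory.

By (iii) and Lemma 3, both $J_+$ and $J_-$ are independent in $G$. So is $U$. Thus an edge missed by $T\setminus J_\pm$ runs between $J_\pm$ and $U$, and is covered in 3(b). All four candidates are therefore covers.

Next we bound $P$, $Q$ and $R$. In the run of 1(b), the edges incident to $\{v'':v\notin C\}$ are covered by $\{v':v\in C\}$. The same holds with the copies exchanged. Lemma 1 gives
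$$w(Q\setminus C)\le\tau/\lambda,\qquad w(P)\le(\lambda+1)\tau.\tag{3}$$
Let $M$ be the total mass of the steps. By Lemma 2, $Kw(R)\le t(V)=2M\le32L(\lambda+1)\tau$. Hence
$$w(R)\le\tau/\lambda.\tag{4}$$

Let $M_C$ be the mass of the steps with both ends in $C$. Every step has an end in $C$, so $t(C)=M+M_C$. Therefore
$$w(S_0)\le w_0(S_0)+\frac{t(V)}{2K}\le2w_0(C)+\frac MK=2\tau-\frac{M_C}K .$$
The theorem follows if $M_C\ge\delta K\tau$, and also if $w(T)\le(2-\delta)\tau$. Assume that neither holds. Lemma 1 gives $w(T\cup C)\le2\tau$, so
$$w(T)\le2\tau,\qquad w(C\setminus T)\le\delta\tau.\tag{5}$$

Let $x$ be $-1$ on $C$ and $1$ elsewhere. Then $\mathcal E(x)=4M_C\le\rho\tau\le\rho\,w(T)$, so (2) holds. By Lemma 3,
$$w(B_h)\le100\sqrt L\cdot c_1\cdot4\delta K\cdot2\tau\le\tau/100 .$$
Combining this with (2), (3) and (4),
$$w\big((J_+\cup J_-)\setminus C\big)\ge\tfrac34w(T)-\tau-\tfrac3{100}\tau\ge\tfrac25\tau .$$
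One of the two sets, call it $J$, therefore has $w(J\setminus C)\ge\tau/5$.

In the run for $J$, the set $C\cap(J\cup U)$ covers all edges and has budget
$$b^*=w(C\cap J)+\lambda w(C\setminus T).$$
Apply Lemma 1 with $X=J$ and then with $X=U$. The run takes weight at most $b^*$ from $J$, and weight at most $b^*/\lambda$ from $U$. By (5), the resulting cover has weight at most
$$\begin{aligned}w(T)-w(J)+(1+1/\lambda)b^*&=w(T)-w(J\setminus C)+\frac{w(C\cap J)}\lambda+(\lambda+1)w(C\setminus T)\\&\le\Big(2-\frac15+\frac1{100}+101\delta\Big)\tau\le(2-\delta)\tau .\end{aligned}$$
This proves Theorem 1, given Lemma 4.

It remains to prove the lemma. We use a local search in which the unknown $x$ certifies that an improving direction exists. Second-order arguments of this kind are used for low-rank semidefinite programs in [14].

Let $\epsilon=1/100$ and $\psi(y)=\sqrt{1+y^2}-1-\epsilon y^2$. Then
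$$\psi(y)\le|y|-\epsilon y^2\le25,\qquad\psi''(y)=(1+y^2)^{-3/2}-2\epsilon,\qquad|\psi'''(y)|\le1 .$$
Let $T'=\{v\in T:w(v)\ge w(T)/(20n)\}$. We work on $V'=P\cup T$, which contains the ends of all steps. By (3), $w(V')\le102\,w(T)$. For $g,z\in\mathbb R^{V'}$ define
$$\Theta(g)=\sum_{v\in T'}w(v)\psi(g(v))-\frac\epsilon\rho\mathcal E(g),$$
$$q_g(z)=\sum_{v\in T'}w(v)\big(\psi''(g(v))-\epsilon\big)z(v)^2-\frac{2\epsilon}\rho\mathcal E(z).$$

Start with $g=0$. In each round, search for $z$ with $q_g(z)>0$, as described below, and stop if none is found. Such a $z$ is nonzero on $T'$, so we may scale it to have $\max_{T'}|z(v)|=\epsilon$. Replace $g$ by whichever of $g+z$ and $g-z$ has the larger $\Theta$. By Taylor's theorem,
$$\frac{\Theta(g+z)+\Theta(g-z)}2-\Theta(g)\ge\frac{q_g(z)}2+\Big(\frac\epsilon2-\frac\epsilon6\Big)\sum_{v\in T'}w(v)z(v)^2\ge\frac{\epsilon^3w(T)}{60n}.$$
Since $\Theta\le25\,w(T)$, there are $O(n)$ rounds. Since $\Theta(g)\ge0$ throughout, $\mathcal E(g)\le2500\rho\,w(T)$.

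Suppose the vertices of $T'$ with $|g(v)|<1$ have weight at least $w(T)/5$. On these vertices $(1+g(v)^2)^{-3/2}\ge\frac13$, so
$$q_g(x)\ge\big(\tfrac1{15}-3\epsilon-2\epsilon\big)w(T)=w(T)/60 .$$
We show that the search then succeeds.

Use the inner product weighted by $w$, and let $\Gamma$ be the self-adjoint operator of $q_g$. Its largest eigenvalue is at least $1/(60\cdot102)>\mu$, where $\mu=10^{-4}$. By (ii),
$$\mathcal E(z)\le4K\sum_v w(v)z(v)^2,\tag{6}$$
so $\|\Gamma\|\le1+2\epsilon/\delta\le1/\delta$. The search tries $z=(I+\delta\Gamma)^k f$ for each normalized coordinate vector $f$. One such $f$ has squared inner product at least $1/n$ with a top unit eigenvector. For this $f$,
$$q_g(z)\ge\frac\mu n(1+\delta\mu)^{2k}-\frac1\delta ,$$
which is positive for a suitable $k=O(\delta^{-1}\log(n/\delta))$. Each multiplication by $\Gamma$ needs only the record and $O(n)$ words.

At termination, the vertices of $T$ with $|g(v)|<1$ thus weigh at most $(\frac15+\frac1{20})w(T)=w(T)/4$. Let $h$ be $g$ truncated to $[-1,1]$, and zero outside $V'$. Truncation is odd and 1-Lipschitz, so $\mathcal E(h)\le\mathcal E(g)$. This gives (2). □

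## 5 Nearly Linear Time Algorithm

Only two parts of algorithm D are slow: the test for balance and the computation of $h$. Randomization speeds up both.

**Theorem 2** *There is a probabilistic algorithm which, for every weighted graph and every fixed order of its edges, makes two scans and uses $(n+|E|)\,\mathrm{polylog}\,n$ time and $n\,\mathrm{polylog}\,n$ words. It always outputs a cover of weight at most $2\tau$. With probability at least $1-1/n$, the weight is at most $(2-\delta)\tau$, where $\delta=\Theta((\log n)^{-3/2})$. In particular, the expected weight is at most $(2-\delta/2)\tau$.*

We use two known results.

- *Sketches* (Indyk [9]). For $0<p<\frac12$, let $\Pi$ be a matrix of independent Cauchy entries with a suitable number $O(\log(1/p))$ of rows. For any fixed $z$, with probability at least $1-p$, the median absolute entry of $\Pi z$ is within a factor $1\pm\frac1{32}$ of $\|z\|_1$.
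- *Matrix multiplicative weights* (Arora and Kale [1]). Let $F_1,\dots,F_r$ be symmetric matrices of order at most $n$ and norm at most one, and let $0<\eta\le1$. Let $X_i$ be $\exp(\eta\sum_{j<i}F_j)$ scaled to have trace one. Then every unit vector $\xi$ satisfies
$$\sum_i\mathrm{tr}(X_iF_i)\ge\sum_i\xi^{\mathsf T}F_i\xi-\eta r-\frac{\ln n}\eta .$$

**Testing balance.** Perform 1(a) and 1(b) as before, but replace 1(c) by the following. Collect the edges in batches of at most $n$, and repeat this round until the batch is empty.

1. Remove the edges with an end in $Q\cup R$.
2. Draw a fresh $\Pi$, and compute every $\Pi a_v$ by replaying the record. Remove the edges for which the estimate of $\|a_u+a_v\|_1$ is at most $15/16$.
3. Consider each remaining edge once. Skip it if an end $y$ is in $R$, or if $t(y)$ has already grown by at least $w(y)/32$ in this round. Otherwise make a step of mass $\min(w(u),w(v))/32$.

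Property (ii) always holds, so there are $O(Kn)$ steps. An edge that survives a round has an end in $R$, or an end $y$ at which $t(y)$ grew by at least $w(y)/32$. A batch therefore takes $O(K)$ rounds.

Each $\Pi$ is independent of the vectors it is applied to. With $O(\log n)$ rows, all estimates in the scan have error at most $1/16$ with probability at least $1-1/(2n)$. The scan takes $O((n+|E|)L^3)$ time.

Suppose the estimates are this accurate. The edges removed in part 2 of the round are then balanced, which gives (iii). The others have $\|a_u+a_v\|_1\ge7/8$ at the start of the round. A step moves $a_y$ by at most $4m/w(y)$ in the $\ell_1$ norm. So when a step is about to be made, each of its two vectors has moved by at most $1/8$ during the round. The step is therefore useful, which gives (i).

**Computing $h$.** Assume that $x$ exists as in Lemma 4, and let $W=w(V')$ and $\gamma=10^{-8}$. In the coordinates $\zeta(v)=\sqrt{w(v)}\,z(v)$, write $\mathcal E(z)/\rho=\zeta^{\mathsf T}N\zeta$. The matrix $N$ is positive semidefinite, and $\|N\|\le1/\delta$ by (6).

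Apply matrix multiplicative weights with
$$\eta=\gamma\delta,\qquad r=\lceil\eta^{-2}\ln n\rceil,\qquad F_i=\delta(I_{A_i}-\gamma N).$$
Here $I_{A_i}$ is the diagonal indicator matrix of a set $A_i\subseteq V'$. This set is chosen to contain every $v$ with $X_i(v,v)\le\gamma w(v)/W$, and no $v$ with $X_i(v,v)>2\gamma w(v)/W$. Thus $\mathrm{tr}(X_iI_{A_i})\le2\gamma$.

The unit vector $\xi(v)=x(v)\sqrt{w(v)/W}$ has $\xi^{\mathsf T}N\xi\le1$. Dividing the quoted inequality by $\delta r$ gives
$$\frac1r\sum_i\Big(\frac{w(A_i)}W+\gamma\,\mathrm{tr}(X_iN)\Big)\le5\gamma .$$
So some $i$ has $w(A_i)\le5\gamma W$ and $\mathrm{tr}(X_iN)\le5$.

For this $i$, draw a centered Gaussian vector $\zeta$ with covariance $X_i$, and set $g(v)=\gamma^{-1}\sqrt{W/w(v)}\,\zeta(v)$. The expected energy of $g$ is at most $5\rho W/\gamma^2$. For $v\notin A_i$, the variance of $g(v)$ is at least $1/\gamma$. The expected weight of $\{v\in T:|g(v)|<1\}$ is therefore at most
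$$(5\gamma+\sqrt\gamma)W\le w(T)/50 .$$
Take $c_1=10^{20}$. By Markov's inequality, the truncation of $g$ satisfies (2) with probability at least $1/2$. This remains true if the covariance is only within a factor $1.1$ of $X_i$ in the semidefinite order. Since (2) can be checked, we try $O(\log n)$ samples for every $i$, and use $h=0$ if all fail.

The matrices $X_i$ are never formed. The matrix $Y=\eta\sum_{j<i}F_j$ has norm at most $\eta r=\mathrm{polylog}\,n$. A Taylor polynomial $\pi$ of $e^{y/2}$, of polylogarithmic degree, therefore has $\pi(y)^2$ within a factor $1.01$ of $e^y$ on the spectrum of $Y$. Applying $\pi(Y)$ to a standard Gaussian vector takes $n\,\mathrm{polylog}\,n$ time, and gives covariance within a factor $1.01$ of $\exp(Y)$. With high probability, $O(\log n)$ such samples estimate every diagonal entry of $\exp(Y)$, and hence its trace, within a factor $1.03$. This suffices to choose $A_i$ and to normalize fresh samples. With enough samples, we obtain (2) with probability at least $1-1/(2n)$.

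Finally, if the second scan meets an edge inside $J_+$ or $J_-$, we discard the corresponding candidate. The output is then always a cover, and is no heavier than $T$. The analysis of the ratio in Section 4 used only (i), (ii), (iii) and the property in Lemma 4. These all hold with probability at least $1-1/n$. □

## 6 Remarks and Conclusion

The second scan may use Pitt's algorithm in place of LR. Equation 1 of [17] says that an edge costs its two ends the same amount in expectation, so Lemma 1 holds for algorithm W in expectation. Hence the best of $T$ and three candidates produced by W has expected ratio at most $2-\delta$. Pitt conjectured that repeating W could give a ratio $2-f(n)$. We obtain such a ratio by changing the weights and subgraphs on which W runs, and make no claim about plain repetition.

The memory bound does not rely on packing information into real numbers. For integer weights at most $w_{\max}$, algorithm D carries from one edge to the next only $O(n\log n)$ vertex names and $O(n)$ numbers of $O(\log(nw_{\max}))$ bits, provided $K$ is rounded up to an integer. Other real numbers occur only in temporary calculations.

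Our constants are far too weak for practical use, and we have not tried to improve them. We do not know whether one scan suffices for ratio $2-1/\mathrm{polylog}\,n$ on general graphs, or whether a constant number of scans can match the ratio of [10].
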